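# From Online to Batch Learning with Random Probation

Claude

*Autonomous unpublished manuscript*

## Abstract

We present *random probation*, a one-pass technique that turns any online learning algorithm with a bounded loss into a batch learning algorithm. Dekel's cutoff averaging competes with one nested family of subsets of the online hypotheses. On $m$ examples it stores $O(\sqrt m)$ hypotheses, and its risk bound requires a convex loss and contains the term $\ln(m/\delta)$. Random probation competes with all subsets at once, needs no convexity, reduces this term to $O(\ln(\ln m/\delta))$, and stores polylogarithmically many hypotheses. We also prove matching lower bounds. For fixed $\delta$ and $M\ge\ln m$ stored hypotheses, the best term attainable by a black-box conversion is $\Theta(\ln\ln m+\ln^2m/M)$.

## 1 Introduction

An online learning algorithm reads examples in sequence and may revise its hypothesis after each one. A batch learning algorithm receives an i.i.d. sample and must return one hypothesis that predicts well on new data. Running an online algorithm on a sample of size $m$ produces a long sequence of hypotheses of unknown quality. An *online-to-batch conversion* extracts an output hypothesis from this sequence, preferably without storing it.

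One approach is to select a single hypothesis. The longest survivor technique [10] selects the hypothesis that lasted longest, and validation techniques [17, 4, 5] test each hypothesis on examples it has not seen. With probability $1-\delta$, the rule of [4] comes within $O(\sqrt{\ln(m/\delta)/(m-i)})$ of the risk of the $i$th hypothesis, for every $i$. It therefore benefits from any large set of good hypotheses, but it needs linear memory and quadratic time.

A second approach, available for convex losses, is to average. One may average the whole sequence [4] or a data-dependent part of it, such as a suffix [8]. The work closest to ours is Dekel's cutoff averaging [7], which averages over the rounds on which the current hypothesis has already survived $k$ rounds. It tunes $k$ by minimizing a risk bound and stores $O(\sqrt m)$ hypotheses. It is effective when survival time reveals which hypotheses are good.

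Later conversions obtain anytime guarantees [6] or fast rates [13] by changing the feedback given to the online algorithm. Bhaskara et al. [2] reweight the iterates so as to be, in expectation, never worse than uniform selection. Time-uniform tail bounds [14] can replace $\ln m$ by $\ln\ln m$ in the analysis of a single prespecified average, but they do not find a good subset. In the bandit literature, Zhao et al. [18] compete with the $n$th best arm for every $n$, up to logarithmic factors, and Assadi and Wang [1] select arms from a stream with very little memory. There the arms are fixed in advance and fresh samples are available on request. Here only one example arrives per hypothesis, and later hypotheses depend on the examples used to test earlier ones.

In this paper we give a conversion that competes with every subset of the online hypotheses, including subsets chosen in hindsight by someone who knows the true risks. Its confidence term can be as small as $O(\ln(\ln m/\delta))$, which we show is optimal. For fixed $\delta$ it attains this term with $O(\ln^2m/\ln\ln m)$ stored hypotheses. We show that this is also optimal, even among black-box conversions that may average.

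The technique tests each hypothesis for a random, heavy-tailed number of rounds. Keeping a few candidates at every time scale is an idea from Hazan and Seshadhri [11] and from Hyperband [16], and our random lengths have the form used in priority sampling [9].

Sec. 2 fixes notation and recalls the bound for cutoff averaging. Sec. 3 describes and analyzes random probation. Sec. 4 gives the lower bounds and discusses what remains open. Deferred proofs are in the appendix.

## 2 Preliminaries

Let $Z_1,\dots,Z_m$ be independent examples from a distribution $\mathcal D$, with $m\ge4$. The loss $\ell(h;z)$ takes values in $[0,1]$, and a loss in $[0,C]$ is handled by rescaling. The risk of $h$ is $\ell(h;\mathcal D)=\mathbb E[\ell(h;Z)]$. For $a<b$, write

$$\hat\ell(h;a,b)=\frac1{b-a}\sum_{s=a+1}^{b}\ell(h;Z_s).$$

The online algorithm produces hypotheses $H_0,H_1,\dots$, where $H_i$ is a function of $Z_1,\dots,Z_i$. Randomized online algorithms are covered by conditioning on their seed. *Time $t$* is the moment at which $Z_t$ has been read and $H_t$ has been built.

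Let $R_i=\ell(H_i;\mathcal D)$, and let $R_{(1)}\le\dots\le R_{(m)}$ be the values $R_0,\dots,R_{m-1}$ in increasing order. For a nonempty $S\subseteq\{0,\dots,m-1\}$, define the average risk and the average online loss

$$\bar R_S=\frac1{|S|}\sum_{i\in S}R_i,\qquad \bar L_S=\frac1{|S|}\sum_{i\in S}\ell(H_i;Z_{i+1}).$$

A random set $S$ is *predictable* if each event $\{i\in S\}$ is determined by $Z_1,\dots,Z_i$.

Cutoff averaging is designed for *conservative* algorithms, which update only after a positive loss. It uses the predictable *cutoff sets*

$$S_k=\{0\}\cup\{i:\ k\le i<m,\ H_{i-k}=\dots=H_i\}.$$

Let $H_k^*$ be the average of the hypotheses indexed by $S_k$. The main theorem of [7] states that for a convex loss and a fixed $k$, with probability at least $1-\delta$,

$$\ell(H_k^*;\mathcal D)<\bar L_{S_k}+\sqrt{\frac{2\ln(m/\delta)\,\bar L_{S_k}}{|S_k|}}+\frac{7\ln(m/\delta)}{|S_k|}.\tag{1}$$

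Cutoff sets can miss good hypotheses even when these are plentiful. Take a linear loss, and suppose the algorithm alternates between a hypothesis of constant loss $1$ and one of constant loss $1/2$, starting with the former. Every $H_k^*$ has risk at least $3/4$, although $\lfloor m/2\rfloor$ of the online hypotheses have risk $1/2$.

## 3 Random Probation

The technique receives $m$, a confidence parameter $\delta\in(0,1)$, and an integer $M\ge\ln(4/\delta)$ that controls its memory. Set

$$\lambda=\ln\frac4\delta,\qquad \alpha=\ln\frac{8m}\delta,\qquad \beta=\ln\frac{8(M+1)\log_2m}{\delta},\qquad \kappa=\frac{M}{8\ln m}.$$

Each index $i$ receives a *probation length* $T_i=\lfloor\kappa/V_i\rfloor$, where the $V_i$ are uniform on $(0,1)$ and independent of each other and of the data. Thus

$$\Pr(T_i\ge s)=\min\{1,\kappa/s\}\qquad\text{for every integer }s\ge1.\tag{2}$$

If there is room, $H_i$ is stored and tested on the next $T_i$ examples. Of the hypotheses that complete their probation, only the one with the best score is kept. We call it the *leader*.

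A second stage runs alongside the first. Define *checkpoints* $t_u=m-2^{u+1}$ for the integers $u\ge0$ with $2^{u+1}\le m$. At time $t_u$, the leader and the hypotheses on probation are copied as *finalists* and tested on the next $2^u$ examples. These test windows are disjoint. Fig. 1 gives the details.

> **Initialize:** there is no leader. The *winner* is $H_0$, with score $1$.
>
> **At each time** $t=0,\dots,m-1$:
>
> 1. Release from probation each $H_i$ with $i+T_i=t$, and give it the score $\sqrt{\hat\ell(H_i;i,t)}+\sqrt{\alpha/T_i}$. It becomes the leader if this is the lowest probation score so far.
> 2. If $T_t\ge1$ and fewer than $M$ hypotheses are on probation, put $H_t$ on probation.
> 3. If $t=t_u+2^u$ for some $u$, release each finalist $h$, and give it the score $\sqrt{\hat\ell(h;t_u,t)}+\sqrt{\beta/2^u}$. It becomes the winner if its score is below the winner's.
> 4. If $t$ is a checkpoint, copy the leader and the hypotheses on probation as the new finalists.
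>
> **Output** the winner $H^*$ and the square $U$ of its score.

*Figure 1: Random probation.*

The technique stores at most $2M+3$ hypotheses and no examples. It adds at most $2M+1$ loss evaluations per round. The following theorem shows that the computable number $U$ bounds the risk of the output, and that $U$ is small whenever many online hypotheses are good.

**Theorem 1.** *Apply random probation to any online algorithm and any loss with values in $[0,1]$, and define*

$$\Lambda=\beta+\frac{\alpha\lambda}{\kappa}=\ln\frac{8(M+1)\log_2m}{\delta}+\frac{8\ln m\,\ln(4/\delta)\,\ln(8m/\delta)}{M}.$$

*With probability at least $1-\delta$, we have $\ell(H^*;\mathcal D)\le U$ and*

$$\sqrt U\ \le\ \min_{1\le n\le m}\left\{\sqrt{R_{(n)}}+7\sqrt{\frac\Lambda n}\right\}\ \le\ \min_{S\ne\emptyset}\left\{\sqrt{\bar R_S}+14\sqrt{\frac\Lambda{|S|}}\right\}.\tag{3}$$

The proof uses a standard form of the Chernoff–Hoeffding bound, derived in Appendix A.

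**Lemma 1.** *Let $\hat\mu$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$. For every $x>0$,*

$$\Pr\left(|\sqrt{\hat\mu}-\sqrt\mu|>\sqrt{x/n}\right)\le2e^{-x}.$$

*Proof of Thm. 1.* We first show that the scores are accurate. Condition on the probation lengths. The hypothesis $H_i$ is independent of the examples that follow it. By Lemma 1 and a union bound, with probability at least $1-2me^{-\alpha}=1-\delta/4$, every probation score $\sigma_i$ satisfies

$$\sqrt{R_i}\le\sigma_i\le\sqrt{R_i}+2\sqrt{\alpha/T_i}.\tag{4}$$

There are at most $\log_2m$ checkpoints. Each has at most $M+1$ finalists, all determined before their test window begins. So with probability at least $1-\delta/4$, the score of every finalist $h$ at every checkpoint $t_u$ lies between $\sqrt{\ell(h;\mathcal D)}$ and $\sqrt{\ell(h;\mathcal D)}+2\sqrt{\beta/2^u}$. On this event $\ell(H^*;\mathcal D)\le U$, and

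$$\sqrt U\le\sqrt{\ell(h;\mathcal D)}+2\sqrt{\beta/2^u}\qquad\text{for every }u\text{ and every finalist }h\text{ at }t_u.\tag{5}$$

We next show that some good hypothesis receives a long probation. For this step, condition on the entire data sequence instead. This fixes the risks and a minimizer $n$ in Eq. (3), and it leaves the law of the $T_i$ unchanged. If $n\le49\Lambda$, the first inequality in Eq. (3) holds because $U\le1$. So assume $n>49\Lambda$.

Choose $u$ with $n/8<2^u\le n/4$. Fewer than $n/2$ indices exceed $t_u$, so the set

$$G=\{i\le t_u:\ R_i\le R_{(n)}\}$$

has at least $n/2$ elements. Let $s=\lfloor\kappa n/(2\lambda)\rfloor$. Since $n>49\alpha\lambda/\kappa$, we have $s\ge1$, and hence $s\ge\kappa n/(4\lambda)$. By Eq. (2), the probability that $T_i<s$ for all $i\in G$ is zero if $\kappa\ge s$. Otherwise it is at most

$$(1-\kappa/s)^{n/2}\le e^{-\lambda}=\delta/4.$$

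Let $I$ be the first index in $G$ with $T_I\ge s$, and condition further on $I=i$. The lengths $T_j$ with $j<i$ remain independent. Each has either its original law or that law conditioned on $T_j<s$, which is stochastically smaller. The hypothesis $H_j$ can be on probation when $H_i$ is considered only if $T_j\ge i-j+1$. These events are independent, and their probabilities sum to at most $\kappa\sum_{d=2}^m1/d\le M/8$. The probability that at least $M$ of them occur is therefore at most

$$\frac{(M/8)^M}{M!}\le(e/8)^M\le e^{-M}\le\delta/4.$$

Averaging over the data and combining the four failure events, we find that with probability at least $1-\delta$ the scores are accurate and, if $n>49\Lambda$, the index $I$ exists and $H_I$ is put on probation.

If $H_I$ is still on probation at time $t_u$, it is a finalist. Otherwise the leader's score is at most $\sigma_I$, and Eq. (4) applies to both the leader and $H_I$. In either case, some finalist $h$ at $t_u$ satisfies $\sqrt{\ell(h;\mathcal D)}\le\sqrt{R_{(n)}}+2\sqrt{\alpha/s}$. Eq. (5) and the Cauchy–Schwarz inequality give

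$$\sqrt U\le\sqrt{R_{(n)}}+\sqrt{\frac{16\alpha\lambda}{\kappa n}}+\sqrt{\frac{32\beta}n}\le\sqrt{R_{(n)}}+\sqrt{\frac{48\Lambda}n}.$$

This proves the first inequality in Eq. (3).

The second inequality is deterministic. Fix $S$ and let $N=|S|$. For $n\le N$, the $n$th smallest risk in $S$ is at least $R_{(n)}$. Bound the minimum over $n$ by the average over $n=1,\dots,N$. The claim then follows from the concavity of the square root and from $\sum_{n\le N}n^{-1/2}\le2\sqrt N$. $\square$

To compare Thm. 1 with Eq. (1), we pass from risks to online losses. The next lemma is a standard iterated-logarithm bound of the kind developed in [14]. Appendix A includes a proof.

**Lemma 2.** *Let $S$ be a nonempty predictable set and let $\gamma=\ln(2\log_2m/\delta)$. With probability at least $1-\delta$, we have $\sqrt{\bar R_S}\le\sqrt{\bar L_S}+2\sqrt{\gamma/|S|}$.*

Since $\gamma\le\Lambda$, substituting Lemma 2 into Eq. (3) and squaring gives the following.

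**Corollary 1.** *For every nonempty predictable set $S$, and in particular for every cutoff set, with probability at least $1-2\delta$,*

$$\ell(H^*;\mathcal D)\le\bar L_S+32\sqrt{\frac{\Lambda\bar L_S}{|S|}}+\frac{256\Lambda}{|S|}.$$

The technique is not told $S$. To cover all cutoff sets on one event, apply Lemma 2 to $S_k$ with confidence parameter $\delta/((k+1)(k+2))$. This replaces $\Lambda$ in the corollary by $\Lambda+2\ln(k+2)$.

It remains to choose $M$. The choice $M=\lceil\alpha\lambda\ln m/\ln(4\ln m/\delta)\rceil$ gives

$$\Lambda=O\left(\ln\frac{\ln m}\delta\right).$$

Corollary 1 is then Eq. (1), up to constants, with $\ln\ln m$ in place of $\ln m$ and without convexity. The memory is $O(\ln m\ln(m/\delta))$ for all $\delta$, and $O(\ln^2m/\ln\ln m)$ for fixed $\delta$. At the other extreme, $M=\lceil\lambda\rceil$ gives $\Lambda=O(\ln m\ln(m/\delta))$. So one can compete with every subset while the numbers of stored hypotheses and of evaluations per round do not depend on $m$.

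To match the term $\ln(m/\delta)$ of Eq. (1), Thm. 1 needs $M$ of order $\ln m\ln(1/\delta)$. A different first stage, which keeps testing the most promising hypotheses, turns this product into a sum. We describe and analyze it in Appendix B.

**Theorem 2.** *There is a one-pass conversion that stores $O(\ln(m/\delta))$ hypotheses, makes $O(\ln(m/\delta))$ loss evaluations per round, and satisfies the conclusion of Thm. 1 with $\Lambda=160\lceil\ln(8m^2/\delta)\rceil$.*

## 4 Lower Bounds and Conclusions

Our lower bounds use the convex setting of [7], where averaging is available. Hypotheses are points $w$ of a finite-dimensional probability simplex, examples are vectors $z$ with entries in $[0,1]$, and $\ell(w;z)=\langle w,z\rangle$.

The *record* at time $t$ consists of the losses $\ell(H_i;Z_s)$ for all $i<s\le t$, together with the list of equalities among $H_0,\dots,H_t$. A *black-box conversion with $M$ slots* keeps one hypothesis in each slot. At time $t$, it may overwrite slots with convex combinations of $H_t$ and the current slot contents. At the end it outputs one slot. Its choices may be arbitrary functions of the record and of private random bits.

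The record is free of charge, and it includes the losses of discarded hypotheses. The model covers cutoff averaging, suffix averaging, the longest survivor, the validation rules of [4, 5], and both of our techniques. It excludes conversions that inspect the parameters of a hypothesis or test it on examples that preceded it.

Consider the guarantee

$$\Pr\left(\ell(H^*;\mathcal D)\le\min_{S\ne\emptyset}\left\{\bar R_S+\sqrt{\Gamma/|S|}\right\}\right)\ge1-\delta.\tag{6}$$

Because risks lie in $[0,1]$, Thm. 1 implies Eq. (6) with $\Gamma=28^2\Lambda$.

**Theorem 3.** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, $e^{-\sqrt m}\le\delta\le1/2$ and $\Gamma>0$. Suppose that a black-box conversion with $M$ slots satisfies Eq. (6) for every distribution and every deterministic conservative online algorithm in the setting above. Then:*

*(a) $\Gamma\ge c\ln(\ln m/\delta)$. This holds for any $M$, even if $S$ ranges only over the cutoff sets.*

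*(b) $\Gamma\ge c\min\{\ln m,\ \ln^2m/M\}$.*

Part (a), proved in Appendix C, is a multiscale testing argument in the tradition of Lepski [15]. Carmon and Hinder [3] prove a doubly logarithmic price of adaptivity in a different setting.

Part (b), proved in Appendix D, exploits the dependence of the hypotheses on the data. The online algorithm repeatedly plants one slightly better hypothesis among many ordinary ones. It stops planting when the better hypothesis happens to look ordinary. With polynomially many attempts, it can hide that hypothesis in any of about $\ln m/\Gamma$ positions at each of about $\ln m$ time scales. The conversion must then store a constant fraction of these positions.

Combining Thm. 3 with Thm. 1, where we never use more than $O(\ln^2m)$ slots, gives a tight trade-off.

**Corollary 2.** *Fix $\delta\le1/2$. For all sufficiently large $m$ and all $M\ge\ln m$, the best $\Gamma$ attainable in Eq. (6) by a black-box conversion with $M$ slots is*

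$$\Theta\left(\ln\ln m+\frac{\ln^2m}{M}\right).$$

*In particular, $\Theta(\ln^2m/\ln\ln m)$ slots are necessary and sufficient for $\Gamma=O(\ln\ln m)$.*

We conclude that a conversion need not commit to suffixes, survival times, or any other family of subsets. It can compete with all subsets in polylogarithmic memory, at the same statistical price, up to a constant, as competing with the cutoff sets alone.

The results have some limitations. Our constants are larger than those of Eq. (1), so for a fixed cutoff the improvement in the risk bound is asymptotic. Our techniques must know $m$, and they evaluate the stored hypotheses on every round, which cutoff averaging does not. Finally, the memory trade-off is tight only for fixed $\delta$ and $M\ge\ln m$. Its exact dependence on $\delta$, and its form for smaller $M$, remain open.

## References

[1] S. Assadi and C. Wang. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *Proc. of STOC*, 2020.

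[2] A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Adaptive weighted averaging. arXiv:2606.12763, 2026.

[3] Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *Proc. of COLT*, 2024.

[4] N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50(9):2050–2057, 2004.

[5] N. Cesa-Bianchi and C. Gentile. Improved risk tail bounds for on-line algorithms. *NIPS 18*, 2005.

[6] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *Proc. of ICML*, 2019.

[7] O. Dekel. From online to batch learning with cutoff-averaging. *NIPS 21*, 2008.

[8] O. Dekel and Y. Singer. Data-driven online to batch conversions. *NIPS 18*, 2005.

[9] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 54(6), 2007.

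[10] S. I. Gallant. Optimal linear discriminants. *Proc. of ICPR 8*, pages 849–852, 1986.

[11] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *Proc. of ICML*, 2009.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[13] D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv:2308.07588, 2023.

[14] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 49(2), 2021.

[15] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3), 1990.

[16] L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, and A. Talwalkar. Hyperband: A novel bandit-based approach to hyperparameter optimization. *Journal of Machine Learning Research*, 18, 2018.

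[17] N. Littlestone. From on-line to batch learning. *Proc. of COLT 2*, pages 269–284, 1989.

[18] Y. Zhao, C. Stephens, C. Szepesvári, and K.-S. Jun. Revisiting simple regret: Fast rates for returning a good arm. *Proc. of ICML*, 2023.

# Random Probation: Technical Appendix

## A Proofs of Lemmas 1 and 2: Tail Bounds on the Square-Root Scale

Let $\mathrm{kl}(a,b)$ denote the relative entropy between Bernoulli distributions with means $a$ and $b$.

*Proof of Lemma 1.* By [12, Theorem 1], $\Pr(\hat\mu\ge a)\le e^{-n\,\mathrm{kl}(a,\mu)}$ for $a\in[\mu,1]$. The same bound holds for $\Pr(\hat\mu\le a)$ when $a\in[0,\mu]$. Put $b=\sqrt{a\mu}+\sqrt{(1-a)(1-\mu)}$. By Jensen's inequality,

$$\mathrm{kl}(a,\mu)\ge-2\ln b\ge2-2b\ge(\sqrt a-\sqrt\mu)^2.$$

Apply this with $\sqrt a=\sqrt\mu\pm\sqrt{x/n}$. If either value lies outside $[0,1]$, the corresponding event is empty. $\square$

For a bounded variable $Y\ge0$ and $\theta>0$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives

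$$\mathbb E\,e^{\theta(\mathbb EY-Y)}\le e^{\theta^2\mathbb E[Y^2]/2}.\tag{7}$$

*Proof of Lemma 2.* Let $A=|S|\bar R_S$ and $L=|S|\bar L_S$. Apply Eq. (7) conditionally on the past to each $\mathbf 1\{i\in S\}\,\ell(H_i;Z_{i+1})$, using $\ell^2\le\ell$. This gives $\mathbb E\exp(\theta(A-L)-\theta^2A/2)\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$A-L\le\theta A/2+\gamma/\theta\qquad\text{for all }\theta\in\{2^{-j}:0\le j\le\log_2m\}.$$

We must show that $\sqrt A-\sqrt L\le2\sqrt\gamma$. This is immediate if $A\le\max\{\gamma,L\}$. Otherwise $1\le\gamma<A\le m$, so the grid contains a $\theta$ between $\sqrt{\gamma/A}$ and $2\sqrt{\gamma/A}$. Then $A-L\le2\sqrt{\gamma A}$, and $\sqrt A-\sqrt L\le(A-L)/\sqrt A\le2\sqrt\gamma$. $\square$

## B Proof of Thm. 2: Probation with a Shared Pool

Let $K=\lceil\ln(8m^2/\delta)\rceil$, $J=\lfloor\log_2m\rfloor$ and $\eta_j=\sqrt{48/2^j}$. For each *level* $j\in\{0,\dots,J\}$, split the non-negative integers into consecutive blocks of length $2^j$. Draw one index uniformly from each block, independently. A drawn index $i<m$ is a *level-$j$ candidate*.

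We store $H_i$ at time $i$ and evaluate it on every later example until it is dropped. At time $i+2^j$ the candidate *matures* and enters a pool shared by all levels. Its score at time $t\ge i+2^j$ is

$$\sigma_t(i,j)=\sqrt{\hat\ell(H_i;i,t)}+\eta_j.$$

In the analysis, this score remains defined after the candidate is dropped.

Whenever the pool has more than $K$ members, we retain the $K$ with the lowest current scores. If the largest retained score is lower than on every previous such occasion, we overwrite an *archive* with the retained members.

The finalists at a checkpoint are the immature candidates, the pool and the archive. Each level has at most two immature candidates, so there are at most $2(J+1)+2K\le4K$ finalists. The second stage is that of Fig. 1, with $\beta=\ln(32K\log_2m/\delta)\le2K$. The claims on memory and evaluations follow. As before, with probability at least $1-\delta/4$, we have $\ell(H^*;\mathcal D)\le U$ and Eq. (5) holds.

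**Few scores are too low.** Call a mature candidate *optimistic* at time $t$ if $\sigma_t(i,j)<\sqrt{R_i}$. We show that with probability at least $1-\delta/4$, fewer than $K$ candidates are optimistic at every time.

Condition on the draws and fix $t$. Number the mature candidates of each level from youngest to oldest, including those that were dropped. The $g$th candidate at level $j$ has age $t-i\ge\max\{1,g-1\}2^j\ge g2^{j-1}$. Suppose that at least $K$ candidates are optimistic. Let $g_j$ be the number assigned to the oldest optimistic candidate at level $j$, or $0$ if there is none. Then $\sum_jg_j\ge K$.

Now fix any such vector $(g_j)$. Let $i_j$ be the corresponding indices, and restrict the sums below to levels with $g_j>0$. Define

$$Q=\sum_j\eta_j^2(t-i_j)\ge24\sum_jg_j,\qquad Y_s=\sum_{j:\,i_j<s}\frac{\eta_j\,\ell(H_{i_j};Z_s)}{\sqrt{R_{i_j}}}\quad(s\le t),$$

omitting from $Y_s$ the terms with $R_{i_j}=0$. Write $\mathbb E_{s-1}$ for expectation given $Z_1,\dots,Z_{s-1}$. By Minkowski's inequality and the geometric decay of $\eta_j$,

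$$\mathbb E_{s-1}[Y_s^2]\le\Big(\sum_{j:\,i_j<s}\eta_j\Big)^2\le6\sum_{j:\,i_j<s}\eta_j^2.$$

By Eq. (7), the sum $D=\sum_{s\le t}(\mathbb E_{s-1}Y_s-Y_s)$ satisfies $\mathbb E\,e^{\theta D}\le e^{3\theta^2Q}$.

An optimistic candidate has $R_i-\hat\ell(H_i;i,t)\ge\eta_j\sqrt{R_i}>0$. So if all the $i_j$ are optimistic, then $D\ge Q$. Taking $\theta=1/6$, this has probability at most $e^{-Q/12}\le e^{-2\sum_jg_j}$. Summing over the vectors and over $t\le m$ gives at most

$$m\,e^{-K}(1-e^{-1})^{-(J+1)}\le2m^2e^{-K}\le\delta/4.$$

**Some good score stays low.** Again condition on the draws. Fix a level $j$ and a value $r\in\{1/m,2/m,\dots,1\}$. Call a level-$j$ candidate *good* if $R_i\le r$. Say that it *fails* at the first time $t\in[i+2^j,m]$ with $\sigma_t(i,j)>\sqrt r+2\eta_j$, if there is one.

Follow the first good candidate until it fails, say at time $t$. Then follow the first good candidate with index at least $t$, and so on. Which candidate is followed on example $Z_s$, if any, is determined by the earlier examples. Let $F$ be the number of examples on which a candidate has been followed so far, and let $L$ be the total loss of the followed candidates on them.

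Define $\theta$ by $e^\theta=1+\eta_j/\sqrt r$. A loss in $[0,1]$ with mean at most $r$ satisfies $\mathbb E\,e^{\theta\ell}\le1+(e^\theta-1)r\le e^{\eta_j\sqrt r}$. Hence $\exp(\theta L-\eta_j\sqrt r\,F)$ is a non-negative supermartingale that starts at $1$. At each failure of a followed candidate, $L\ge(\sqrt r+\eta_j)^2F$. Since $\theta\ge1-e^{-\theta}=\eta_j/(\sqrt r+\eta_j)$, the supermartingale is then at least $e^{\eta_j^2F}$.

By Ville's maximal inequality, it reaches $e^K$ with probability at most $e^{-K}$. So with probability at least $1-m(J+1)e^{-K}\ge1-\delta/4$, for all $j$ and $r$, we have $F\le K2^j/48$ at every such failure.

To a followed candidate $i$ that fails at time $t$, assign the interval $[i,t)$. This interval has length at least $2^j$, so it contains at most $3(t-i)/2^j$ level-$j$ candidates. Together, these intervals contain at most $K/16$ of them. If every followed candidate with index at most $t_u$ fails, the intervals cover all good candidates with index at most $t_u$. Therefore, if there are more than $K/16$ good candidates with index at most $t_u$, one of them never fails.

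**Completing the proof.** Condition on the data, and define $n$, $u$ and $G$ as in the proof of Thm. 1, now with $\Lambda=160K$. We may again assume $n>49\Lambda$. Choose $j$ with $n/(32K)<2^j\le n/(16K)$. The number of level-$j$ candidates in $G$ is a sum of independent Bernoulli variables with total mean $|G|/2^j\ge8K$. By the Chernoff bound, it is at least $4K$ except with probability $e^{-K}\le\delta/4$.

Assume that none of the four failure events occurs. Let $r$ be the smallest grid value with $r\ge R_{(n)}$, so that $\sqrt r\le\sqrt{R_{(n)}}+1/\sqrt n$. Some good candidate with index at most $t_u$ never fails. If it is still stored at time $t_u$, it is a finalist.

Otherwise it was dropped in favor of $K$ candidates with scores at most $\sqrt r+2\eta_j$. From then on, the archive holds $K$ candidates whose scores, at one common time, were at most this value. One of them was not optimistic at that time.

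In both cases, some finalist $h$ at $t_u$ satisfies

$$\sqrt{\ell(h;\mathcal D)}\le\sqrt r+2\eta_j\le\sqrt{R_{(n)}}+80\sqrt{K/n}.$$

Eq. (5) adds at most $8\sqrt{K/n}$, and $88\le7\sqrt{160}$. $\square$

## C Proof of Thm. 3(a): The Iterated Logarithm Is Necessary

We begin with two reductions that serve both parts of the theorem. First, replacing each loss $x$ by $(1+x)/2$ makes every online algorithm conservative and halves all risk differences. So we may drop the conservative requirement at the cost of replacing $\Gamma$ by $4\Gamma$. Second, a guarantee for deterministic online algorithms extends to randomized ones by averaging over the seed. In both constructions below, the online hypotheses are vertices of the simplex and $H_m=H_{m-1}$. We take $m$ sufficiently large throughout.

Since $\delta\ge e^{-\sqrt m}$, we may assume $\Gamma\le\sqrt m$. Let $p=\lfloor\log_2m\rfloor$ and $J=\lfloor p/32\rfloor$. For $1\le j\le J$, set

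$$n_j=2^{p-8j},\qquad\epsilon_j=6\sqrt{\Gamma/n_j}\le1/4.$$

Split the indices into consecutive blocks $0,1,\dots,J$. Block $j\ge1$ has length $n_j$, and block $0$ takes the remaining indices. In block $j$, the online algorithm moves to a new vertex every $2^j$ rounds. All coordinates of $Z$ that belong to block $j$ equal one Bernoulli variable $\xi_j$, and $\xi_0,\dots,\xi_J$ are independent.

Under $P_0$, the mean of $\xi_0$ is $1/2$ and the mean of $\xi_j$ is $1/2+\epsilon_j$ for $j\ge1$. Under $P_j$, the mean of $\xi_j$ is changed to $1/2-\epsilon_j$. Let $A_j$ be the event that the output puts weight greater than $1/2$ on block $j$. These events are disjoint.

Under $P_0$, the set $S_0$ of all indices satisfies

$$\bar R_{S_0}+\sqrt{\Gamma/m}\le\frac12+\frac{\epsilon_1}{240}+\frac{\epsilon_1}{96}.$$

On $A_j$ with $j\ge1$, the risk of the output exceeds $1/2+\epsilon_1/2$. Hence $\sum_{j\ge1}P_0(A_j)\le\delta$, and we can fix $j\ge1$ with $P_0(A_j)\le\delta/J$.

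Under $P_j$, consider the cutoff set $S=S_k$ with $k=2^{j-1}$. It contains index $0$, nothing else before block $j$, and exactly half of block $j$. Thus $n_j/2\le|S|\le0.51\,n_j$. Since $\sum_{j'>j}\epsilon_{j'}n_{j'}\le\epsilon_jn_j/15$,

$$\bar R_S+\sqrt{\Gamma/|S|}\le\frac12-\frac{1/2-1/15}{0.51}\,\epsilon_j+\frac{\sqrt2}6\,\epsilon_j<\frac12-\frac{\epsilon_j}2.$$

Outside $A_j$, the risk of the output is at least $1/2-\epsilon_j/2$. Hence $P_j(A_j)\ge1-\delta\ge1/2$.

The record contains at most $2n_j$ independent observations of $\xi_j$. The rest of the record is independent of these and has the same law under $P_0$ and $P_j$. Using $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, the relative entropy of the record under $P_j$ with respect to $P_0$ is at most $2n_j\cdot\frac{64}3\epsilon_j^2=1536\,\Gamma$. The data-processing inequality and the bound $\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2$ give

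$$1536\,\Gamma\ge\mathrm{kl}\big(P_j(A_j),P_0(A_j)\big)\ge\frac12\ln\frac J\delta-\ln2.$$

Since $J=\Theta(\ln m)$, part (a) follows. $\square$

## D Proof of Thm. 3(b): Hiding a Good Hypothesis

By part (a), $\Gamma\ge1$. We may also assume $\Gamma\le(\ln m)/960$, since otherwise there is nothing to prove. Set

$$q=\left\lfloor\frac{\ln m}{960\,\Gamma}\right\rfloor,\qquad J=\left\lfloor\frac{\log_2m}4\right\rfloor,\qquad E=\lfloor m^{1/8}\rfloor,\qquad\rho=\frac8E.$$

For $1\le j\le J$, let $n_j=2^j\lceil\sqrt m\rceil$ and $\epsilon_j=3\sqrt{\Gamma/n_j}$. For large $m$, we have $\epsilon_j\le1/(2E)$.

**The distribution.** There are $E$ consecutive *epochs*, each made of $qJ$ *runs*. An epoch has $q$ runs of length $n_J$, then $q$ runs of length $n_{J-1}$, and so on. The total length is at most $2qn_JE\le4qm^{7/8}<m$.

Let $\mu_v=3/4-(v-1)/(2E)$ for $v=1,\dots,E$. Each run of length $n_j$ in epoch $v$ owns two vertices: an *ordinary* vertex of risk $\mu_v$ and a *good* vertex of risk $\mu_v-\epsilon_j$. The corresponding coordinates of $Z$ are independent Bernoulli variables, with means in $[1/4,3/4]$. One further vertex has constant loss $1$. All vertices of epochs before $v$ have risk at least $\mu_v$.

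**The online algorithm.** At the start of an epoch, the algorithm picks one of its $qJ$ runs uniformly as the *secret run*. It plays the good vertex throughout the secret run and the ordinary vertex throughout each other run.

For a run $a$, let $x_a$ list the losses of the vertex played in it, from the start of that run to the end of the epoch. If the run has length $n_j$, the list has length $d_a\le2qn_j$. Let $P_a$ and $Q_a$ be its probability mass functions for the ordinary and the good vertex, respectively.

At the end of an epoch with secret run $a$, the algorithm *stops* with probability

$$\min\{1,\ \rho P_a(x_a)/Q_a(x_a)\}.$$

After stopping, or after the last epoch, it plays the vertex of loss $1$.

**What the conversion must store.** Suppose the algorithm stops in epoch $v$, with a secret run $a$ of length $n_j$. Taking $S$ to be this run, the event in Eq. (6) requires risk at most $\mu_v-2\epsilon_j/3$. Every other vertex that is ever played has risk at least $\mu_v$. So the output must put weight at least $2/3$ on the vertex of run $a$.

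That vertex is never played again, and convex combinations cannot increase its largest weight among the slots. Therefore $a$ must belong to the set $W$ of runs of this epoch whose vertex has weight greater than $1/2$ in some slot at the end of the epoch. Each slot contributes at most one run, so $|W|\le M$.

**The probability that it does.** Condition on reaching epoch $v$, on all earlier examples and choices, on the losses of the vertices of earlier epochs, and on the conversion's random bits. None of this affects the joint law of the secret run and $x=(x_a)_a$. The equalities among the hypotheses up to the end of the epoch are fixed, because the next vertex is new whether or not the algorithm stops. Hence $W$ is a function of $x$.

The probability that the secret run is $a$, the losses are $x$, and the algorithm stops equals

$$\frac1{qJ}\min\{Q_a(x_a),\ \rho P_a(x_a)\}\prod_{b\ne a}P_b(x_b).\tag{8}$$

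This is at most $\frac\rho{qJ}\prod_bP_b(x_b)$. Summing over $x$ and over $a\in W(x)$ gives

$$\Pr(\text{stop, and the secret run is in }W)\le\frac{\rho M}{qJ}.\tag{9}$$

We also need a lower bound on the probability of stopping. For a run $a$ of length $n_j$, put $\nu=\mu_v-\epsilon_j$. Then

$$\mathbb E_{P_a}\left[\frac{P_a(x_a)}{Q_a(x_a)}\right]=\left(1+\frac{\epsilon_j^2}{\nu(1-\nu)}\right)^{d_a}\le e^{96q\Gamma}\le m^{1/10}\le\frac1{2\rho}.$$

By Markov's inequality, $\rho P_a(x_a)\le Q_a(x_a)$ holds with $P_a$-probability at least $1/2$. Summing Eq. (8) over all $a$ and $x$ shows that the algorithm stops in this epoch with probability at least $\rho/2$.

Together with Eq. (9), this shows that, given a stop in epoch $v$, the event in Eq. (6) has probability at most $2M/(qJ)$. The probability of never stopping is at most $(1-\rho/2)^E\le e^{-4}$. Therefore

$$\frac12\le1-\delta\le e^{-4}+\frac{2M}{qJ},$$

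and so $M\ge qJ/5$. Since $q\ge\ln m/(1920\,\Gamma)$ and $J=\Theta(\ln m)$, we obtain $\Gamma\ge c\ln^2m/M$. $\square$
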